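\documentclass[12pt]{article}
\usepackage[a4paper, left=1.5cm, right=1.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sse}{\mathrm{sse}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Zm}{\mathbf{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
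\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\title{Reconstructing linear codes from symmetrized support enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a linear code over a finite commutative ring $R$ is determined, up to scaling its coordinates by a group $U$ of units, by its symmetrized support enumerator or by a version of this enumerator for $\lambda$-tuples of codewords. We prove that either pairs of codewords suffice for all codes over $R$ or no fixed $\lambda$ does, and we give an explicit criterion that separates the two cases. For the full unit group, pairs suffice exactly when $R$ is a product of fields. For $U=\{\pm1\}$, single codewords suffice if $4$ does not divide the characteristic of $R$, and no fixed $\lambda$ suffices otherwise. We also show that two lattices in $\RR^n$ with equal theta series under every positive diagonal scaling share a sublattice of $2$-power index, after a change of coordinate signs in one of them.
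\end{abstract}

\section{Introduction}

Weight enumerators are among the basic invariants of a linear code, and inequivalent codes often share them. Over a finite ring $R$, the symmetrized weight enumerator \cite{Wood} records how many entries of each codeword lie in each orbit of a group $U$ of units. For $U=R^\times$, Tang \cite{Tang} recently introduced the \emph{symmetrized support enumerator}, which also records where these entries are, and proved a MacWilliams identity for it over commutative Frobenius rings. For a related enumerator over principal ideal rings, see \cite{GoSa}; for symmetrized enumerators of tuples of codewords, see \cite{Siap}. Tang points out that the support enumerator retains more information than the weight enumerator. We ask whether it retains everything: does it determine the code up to scaling the coordinates by $U$? If it does not, how many codewords must be examined at a time?

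For a field with its full unit group, matroid theory gives the answer. The enumerator then carries the same information as the matroid of the code. This determines binary and ternary codes up to scaling, by a theorem of Brylawski and Lucas \cite{BrLu}. Over larger fields one also needs the cross ratios \cite{GRS,Wenzel}, which can be read from pairs of codewords. A uniqueness theorem of the same kind for certain integer matrices is proved in \cite{Lenz}. Over Frobenius rings, the closest result known to us is that a support-preserving \emph{linear} isomorphism of codes is a scaling \cite[Theorem~6.3]{BaGl}. Equality of enumerators supplies no linear map, and codes over rings need not be free or be generated by their words of minimal support.

This paper treats every finite commutative ring $R$ and every group $U$ of units. Let $\kappa(R,U)$ be the least $\lambda$ such that the symmetrized support enumerator of $\lambda$-tuples, defined in (\ref{eq:sse}), determines all linear codes over $R$ up to scaling by $U$. Our main result, Theorem~\ref{thm:main}, shows that
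\[\kappa(R,U)\in\{1,2,\infty\}.\]
It also shows that $\kappa(R,U)$ is finite if and only if two conditions hold: the image of $U$ in each local factor of $R$ has order invertible in that factor, and $U$ is determined by its images in pairs of local factors. The proof replaces words of minimal support by a larger class of \emph{rigid} codewords, which generate the code and still have the connectivity property of the circuits of a matroid.

Section~\ref{sec:prelim} defines the enumerators and develops rigid codewords, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}. In Section~\ref{sec:special}, we reduce the choice between the values $1$ and $2$ over a field to codes of length four; see Proposition~\ref{prop:field}. We then find $\kappa(R,U)$ exactly, for every $R$, when $U=R^\times$ and when $U=\{\pm1\}$; see Corollaries~\ref{cor:full} and~\ref{cor:signs}. For other groups over rings that are not products of fields, we do not always decide between $1$ and $2$.

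Section~\ref{sec:lattices} concerns lattices. For $R=\ZZ_m$ and $U=\{\pm1\}$, two codes with the same symmetrized support enumerator form what Nilsson, Rowlett and Rydell \cite{NRR} call an absolute pairing. Such pairs give flat tori that are isospectral under all diagonal scalings, like those of Conway and Sloane \cite{CoSl}. Corollary~\ref{cor:signs} shows that absolutely paired codes not related by a sign change exist exactly when $4\mid m$, and Theorem~\ref{thm:lattice} shows that the phenomenon is confined to the prime $2$ for arbitrary real lattices as well.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear codes and groups of units}

Unless stated otherwise, $R$ is a finite commutative ring with $1\neq0$ and $U$ is a subgroup of $R^\times$. A \emph{code} of length $n$ is a submodule of $R^n$. Put $[n]:=\{1,\dots,n\}$ and $\supp(\cv):=\{\ell\in[n]:c_\ell\ne0\}$. For $T\subseteq[n]$, let $\cv|_T$ be the word that agrees with $\cv$ on $T$ and vanishes elsewhere, and let
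\[C(T):=\{\cv\in C:\supp(\cv)\subseteq T\}.\]
The group $U^n$ acts by $g\cv:=(g_1c_1,\dots,g_nc_n)$. We view $g\in U^n$ as a function on $[n]$, and for $u\in U$ we write $(g-u)\cv:=g\cv-u\cv$. Codes $C$ and $C'$ are \emph{$U$-equivalent} if $C'=gC$ for some $g\in U^n$. To \emph{rescale} a code is to replace it by a $U$-equivalent one.

Write $R=R_1\times\dots\times R_s$, where $R_i$ is local with maximal ideal $\mm_i$, and let $\pi_i:R\to R_i$ be the projection. Every code $C$ is the direct sum of the codes $C_i:=\pi_i(C)$. Put
\[U_i:=\pi_i(U),\qquad \widetilde U:=U_1\times\dots\times U_s\supseteq U.\]
We say that
\begin{itemize}
\item $U$ is \emph{tame} if $|U_i|$ is invertible in $R_i$ for every $i$;
\item $U$ is \emph{pairwise determined} if it contains every $r\in\widetilde U$ with the following property: for all $i,j$, some $u\in U$ satisfies $\pi_i(u)=\pi_i(r)$ and $\pi_j(u)=\pi_j(r)$.
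\end{itemize}
The second condition is familiar from universal algebra \cite{BaPi}, and it always holds if $s\le2$. If $R_i/\mm_i$ has characteristic $p$, then $1+\mm_i$ is the Sylow $p$-subgroup of $R_i^\times$. Hence $U$ is tame if and only if $U_i\cap(1+\mm_i)=\{1\}$ for all $i$. In that case $U_i$ embeds in $(R_i/\mm_i)^\times$, so it is cyclic and its distinct elements differ by units.

\subsection{Symmetrized support enumerators}

Let $\lambda\ge1$. Take an indeterminate $x_{\omega,\ell}$ for each $U$-orbit $\omega\subseteq R^\lambda$ and each $\ell\in[n]$. The \emph{$\lambda$-fold symmetrized support enumerator} of $C$ is
\begin{equation}\label{eq:sse}
\sse^{(\lambda)}_C:=\sum_{(\cv_1,\dots,\cv_\lambda)\in C^\lambda}\ \prod_{\ell=1}^n x_{U(c_{1\ell},\dots,c_{\lambda\ell}),\,\ell}\,.
\end{equation}
For $\lambda=1$ and $U=R^\times$, this is the enumerator $\sse_C$ of \cite{Tang}.

\begin{rem}
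Over principal ideal rings, Tang also defines an enumerator $\sse^{[\lambda]}_C$ of tuples, which records only the ideal generated by $c_{1\ell},\dots,c_{\lambda\ell}$. After an invertible substitution, its coefficients are the $\lambda$-th powers of those of $\sse_C$; see \cite[Section~5]{Tang}. It therefore distinguishes no more codes than $\sse_C$ does. For this reason we record $U$-orbits in (\ref{eq:sse}).
\end{rem}

We write $C\sim_\lambda C'$ if $\sse^{(\lambda)}_C=\sse^{(\lambda)}_{C'}$. Letting $U^n$ act on all words of a tuple at once, this means that
\begin{equation}\label{eq:orbits}
|C^\lambda\cap O|=|(C')^\lambda\cap O|\quad\text{for every orbit $O$ of $U^n$ on $\lambda$-tuples of words.}
\end{equation}
Equivalently, $N_C(\Zm)=N_{C'}(\Zm)$ for every $\lambda$-tuple $\Zm$, where
\[N_C(\Zm):=|\{g\in U^n:g\Zm\in C^\lambda\}|.\]
Rescaling does not change the enumerator, and $\sim_{\lambda+1}$ implies $\sim_\lambda$. Define $\kappa(R,U)$ to be the least $\lambda$ such that, in every length, $C\sim_\lambda C'$ implies that $C$ and $C'$ are $U$-equivalent. Put $\kappa(R,U):=\infty$ if there is no such $\lambda$.

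\begin{lem}\label{lem:quotient}
If $J$ is a proper ideal of $R$ and $\overline U$ is the image of $U$ in $R/J$, then $\kappa(R/J,\overline U)\le\kappa(R,U)$.
\end{lem}
\begin{proof}
Replacing two codes over $R/J$ by their preimages in $R^n$ multiplies all the numbers $N_C(\Zm)$ by $(|U|/|\overline U|)^n$. The preimages are $U$-equivalent if and only if the codes are $\overline U$-equivalent.
\end{proof}

The next lemma shows that $\kappa(R,U)$ would be the same if equivalence allowed permutations of the coordinates.

\begin{lem}\label{lem:perm}
Suppose that $C\sim_\lambda C'$ and that $C,C'$ are not $U$-equivalent. Repeat the $\ell$-th coordinate $2^\ell$ times in both codes, for every $\ell$. The resulting codes satisfy $\sim_\lambda$, and no permutation of the coordinates of one makes it $U$-equivalent to the other.
\end{lem}
\begin{proof}
Repetition acts on (\ref{eq:sse}) by a substitution, which proves the first claim. A permutation and a scaling that relate the new codes would induce an isomorphism $\theta:C\to C'$. Put $\phi_\ell(\cv):=c_\ell$ and $\phi'_\ell(\cv):=\theta(\cv)_\ell$. Counting coordinates gives $\sum_{\ell:\phi_\ell\in\Omega}2^\ell=\sum_{\ell:\phi'_\ell\in\Omega}2^\ell$ for each $U$-orbit $\Omega\subseteq\mathrm{Hom}_R(C,R)$. Thus $\phi'_\ell\in U\phi_\ell$ for all $\ell$, so $C$ and $C'$ are $U$-equivalent, a contradiction.
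\end{proof}

\subsection{Rigid codewords}\label{sub:rigid}

In this subsection and in Theorem~\ref{thm:local}, $R$ may be any commutative ring and a code may be any submodule of $M^n$, where $M$ is an $R$-module. We assume that $U$ is finite and that
\begin{equation}\label{eq:sep}
u-v\in R^\times\quad\text{for all distinct }u,v\in U.
\end{equation}
The orbits of $U^n$ are finite, so (\ref{eq:orbits}) still defines $\sim_\lambda$.

A nonzero word $\xv\in C$ is \emph{rigid} in $C$ if every $g\in U^n$ with $g\xv\in C$ is constant on $\supp(\xv)$. We will use two properties repeatedly.
\begin{itemize}
\item[(R1)] If $|U|\ge2$, $\xv$ is rigid in $C$ and $\xv|_T\in C$, then $\xv|_T$ is $\mathbf 0$ or $\xv$.
\item[(R2)] If $C\sim_1C'$ and $\xv$ is rigid in $C$, then $g\xv\in C'$ for some $g\in U^n$. Any such word $g\xv$ is rigid in $C'$, and the restriction of $g$ to $\supp(\xv)$ is unique up to a constant factor.
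\end{itemize}
For (R1), consider $\xv+(u-1)\xv|_T$ with $u\ne1$. For (R2), note that $U$ acts freely on $M\setminus\{0\}$ by (\ref{eq:sep}). Hence a nonzero codeword $\xv$ is rigid if and only if $|C\cap U^n\xv|=|U|$.

\begin{lem}\label{lem:generate}
Every $\cv\in C$ is a sum of rigid words whose supports lie in $\supp(\cv)$.
\end{lem}
\begin{proof}
If $\cv$ is nonzero and not rigid, then $g\cv\in C$ for some $g$ taking two values $u\ne v$ on $\supp(\cv)$. Then $\cv=(u-v)^{-1}(g-v)\cv+(v-u)^{-1}(g-u)\cv$ is a sum of two codewords whose supports are proper subsets of $\supp(\cv)$. Now use induction.
\end{proof}

For $T\subseteq[n]$, join two elements of $T$ if some rigid word in $C(T)$ is nonzero at both. The connected components of this graph on $T$ are the \emph{components of $T$} with respect to $C$. By Lemma~\ref{lem:generate},
\begin{equation}\label{eq:split}
\cv|_W\in C\quad\text{whenever $\cv\in C(T)$ and $W$ is a union of components of $T$.}
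\end{equation}
The following lemma is the analogue of Whitney's theorem \cite{Whitney} that any two elements of a connected matroid lie in a circuit.

\begin{lem}\label{lem:link}
If $i\ne j$ lie in the same component $W$ of $T$, then some rigid word in $C(W)$ is nonzero at $i$ and at $j$.
\end{lem}
\begin{proof}
It suffices to prove the following: if $\xv,\yv$ are rigid, their supports $X,Y$ meet, $i\in X$ and $j\in Y$, then some rigid word supported in $S:=X\cup Y$ is nonzero at $i$ and $j$. Take a counterexample with $|S|$ least and, subject to this, with $|X|+|Y|$ least. Then $i\notin Y$, $j\notin X$, and the lemma holds for all $T\subsetneq S$. The word $\zv:=\xv+\yv$ is nonzero at $i$ and $j$, so it is not rigid. Fix $g\in U^n$, nonconstant on $S$, with $g\zv\in C$.

Let $i\in T\subsetneq S$ and let $W_i$ be the component of $T$ containing $i$. We make two observations.
\begin{itemize}
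\item[(a)] If $W_i$ meets $Y$, then $X\setminus Y\subseteq W_i$, and $W_i$ is not a proper subset of $X$.
\item[(b)] If $W_i$ misses $Y$ and $g$ has the constant value $u$ on $S\setminus T$, then $g_i=u$.
\end{itemize}
In (a), some rigid word in $C(W_i)$ is nonzero at $i$ and somewhere in $Y$. It can replace $\xv$ in the counterexample, so both claims follow from minimality. In (b), we have $(g-u)\zv\in C(T)$. By (\ref{eq:split}), $C$ contains $u\xv+((g-u)\zv)|_{W_i}=g'\xv$, where $g'$ equals $g$ on $W_i$ and $u$ elsewhere. Since $\xv$ is rigid and $g'=u$ on $X\cap Y$, we get $g_i=u$. The symmetric statements hold for the component $W_j$ containing $j$.

Now let $k\in S\setminus\{i,j\}$ and $T:=S\setminus\{k\}$. Then $W_i\cap W_j=\emptyset$, because the lemma holds for $T$. If $k\in X\setminus Y$, then $Y\subseteq W_j$, so $g_k=g_i$ by (b). Likewise $g_k=g_j$ if $k\in Y\setminus X$. Suppose that $k\in X\cap Y$. If $W_j$ misses $X$, then $g_k=g_j$ by (b). Otherwise $Y\setminus X\subseteq W_j$ by (a), so $W_i\subseteq X\setminus\{k\}$. Then $W_i$ misses $Y$ by (a), and $g_k=g_i$ by (b).

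Thus $g$ takes only the values $g_i$ and $g_j$ on $S$, and so $g_i\ne g_j$. By symmetry, we may assume that $g_k=g_j$ for some $k\in X\cap Y$. Then $T:=\{\ell\in S:g_\ell=g_i\}$ is a proper subset of $X$. Applying (a) and (b) to this set gives $g_i=g_j$, a contradiction.
\end{proof}

\section{Reconstruction from the symmetrized support enumerators}\label{sec:main}

We first prove reconstruction under hypothesis (\ref{eq:sep}), which covers tame groups over local rings. We then combine the local factors, and finally construct codes showing that both conditions on $U$ are needed.

\begin{theorem}\label{thm:local}
Let $R$ be a commutative ring, let $U\le R^\times$ be a finite group satisfying {\rm(\ref{eq:sep})}, and let $C,C'$ be submodules of $M^n$ for an $R$-module $M$. Suppose that $C\sim_2C'$, or that $|U|\le2$ and $C\sim_1C'$. Then $C$ and $C'$ are $U$-equivalent.
\end{theorem}
\begin{proof}
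If $|U|=1$, then $C=C'$, so assume that $|U|\ge2$. If $U=\{1,u\}$, then $(u-1)(u+1)=0$, so $u=-1$ and $2\in R^\times$ by (\ref{eq:sep}). By (\ref{eq:orbits}), it is enough to find $g\in U^n$ with $gC\subseteq C'$. The hypothesis passes to $C(T)$ and $C'(T)$, so by induction on $n$ we may assume that
\begin{equation}\label{eq:IH}
C(T)\text{ and }C'(T)\text{ are $U$-equivalent for every }T\subsetneq[n].
\end{equation}

When $U=\{\pm1\}$, the following construction will substitute for $\sim_2$. Given $\xv\in C\cap C'$ and $\yv\in C$, choose $h,g\in U^n$ with $\yv':=h\yv\in C'$ and $g(\xv+\yv)\in C'$. Then $C'$ contains
\begin{equation}\label{eq:a}
\av:=\tfrac12\big(\xv+\yv'+g(\xv+\yv)\big),\qquad\text{where}\qquad
a_\ell=\begin{cases}
x_\ell+y'_\ell&\text{if }(h_\ell,g_\ell)=(1,1);\\
0&\text{if }(h_\ell,g_\ell)=(1,-1);\\
x_\ell&\text{if }(h_\ell,g_\ell)=(-1,1);\\
y'_\ell&\text{if }(h_\ell,g_\ell)=(-1,-1).
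\end{cases}
\end{equation}
Call a word \emph{short} if it has a zero coordinate.

\medskip\noindent\emph{Step 1: we may assume that both codes are generated by short words.}
By symmetry, suppose that the short words of $C'$ generate a proper submodule $D$. By Lemma~\ref{lem:generate}, there is a rigid word $\xv\in C'\setminus D$. Its support is $[n]$. Rescale $C$ so that $\xv\in C$. We claim that every $\yv\in C$ lies in $C'$.

If $C\sim_2C'$, then $g\xv,g\yv\in C'$ for some $g$. This $g$ is constant by rigidity, and the claim follows. Now let $U=\{\pm1\}$, suppose that $\yv\notin C'$, and use (\ref{eq:a}). Neither $h$ nor $g$ is constant. Nor is $gh$, since otherwise $h(\xv+\yv)\in C'$ and hence $h\xv\in C'$. So at least three of the four cases in (\ref{eq:a}) occur, and $\av$ is congruent modulo $D$ to three of $\mathbf 0,\xv,\yv',\xv+\yv'$. Two of these three differ by $\xv$. Thus $\xv\in D$, a contradiction.

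From now on, $C$ is generated by short words, and hence by short rigid words. For a rigid word $\xv\in C$ and $i,j\in\supp(\xv)$, put $\rho_\xv(i,j):=g_i/g_j$, where $g\xv\in C'$. This is well defined by (R2). Rescaling $C'$ by $f\in U^n$ multiplies it by $f_i/f_j$.

\medskip\noindent\emph{Step 2: if $\xv,\yv\in C$ are short rigid words with supports $X,Y$, then $\rho_\xv=\rho_\yv$ on $X\cap Y$.}
If $C\sim_2C'$, then one $g$ serves for both words. So let $U=\{\pm1\}$ and take a counterexample with $|X|$ least. By (\ref{eq:IH}), $X\cup Y=[n]$. Hence $A:=X\setminus Y$ and $B:=Y\setminus X$ are nonempty. Rescale $C'$ so that $\xv\in C'$ and $\yv'=h\yv\in C'$, where $h=1$ on $A\cup B$. Then $X\cap Y=P\sqcup Q$, where $h=1$ on $P$, $h=-1$ on $Q$, and both sets are nonempty.

By (\ref{eq:IH}) and (R2), $C(X)=C'(X)$. Thus a rigid word in $C(X)$ whose support meets both $P$ and $Q$ forms a counterexample with $\yv$. Minimality and Lemma~\ref{lem:link} give:
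\begin{equation}\label{eq:PQ}
\text{if $T\subsetneq X$, then no component of $T$ meets both $P$ and $Q$.}
\end{equation}

Take $g$ and $\av$ as in (\ref{eq:a}), and write $E_\pm:=\{\ell\in E:g_\ell=\pm1\}$ for any $E\subseteq[n]$. We claim that $g$ is constant on $A$. Otherwise both sets $Y\cup A_\pm$ are proper, $\av\in C'(Y\cup A_+)$, and $\xv-\av\in C'(Y\cup A_-)$. By (\ref{eq:IH}), there are $f^\pm\in U^n$ with $f^\pm C'(Y\cup A_\pm)\subseteq C$. Since $f^\pm h\yv\in C$ and $\yv$ is rigid, we may assume that $f^\pm=h$ on $Y$. Let $f$ agree with $f^\pm$ on $Y\cup A_\pm$. Then $f\xv=f\av+f(\xv-\av)\in C$, although $f$ is nonconstant on $X\cap Y$. This contradicts the rigidity of $\xv$.

Similarly, $g$ is constant on $B$. Otherwise, $\av\in C'(X\cup B_+)$ and $\yv'-\av\in C'(X\cup B_-)$ yield an $f$ with $f=1$ on $X$ and $fh\yv\in C$, contradicting the rigidity of $\yv$.

Replacing $g$ by $-g$ if necessary, assume that $g=1$ on $A$. Define
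\[(\bv,E,F):=\begin{cases}(\xv+\yv'-\av,\;Q,\;P)&\text{if $g=1$ on $B$};\\(\xv-\av,\;P,\;Q)&\text{if $g=-1$ on $B$}.\end{cases}\]
In both cases, (\ref{eq:a}) shows that $\bv$ vanishes on $A\cup B$, equals $-\yv$ on $E_+$, and equals $\xv$ on $E_-$. Thus $\bv\in C'(X\cap Y)=C(X\cap Y)$, and $\bv|_E\in C$ by (\ref{eq:split}) and (\ref{eq:PQ}). Applying (R1) to $\yv$ shows that $E_-\ne\emptyset$. So $\xv-\bv|_E$ is supported in the proper subset $T:=X\setminus E_-$ of $X$. Let $W$ be a component of $T$ that meets $F$. It misses $E$ by (\ref{eq:PQ}), so $\xv|_W=(\xv-\bv|_E)|_W\in C$. This contradicts (R1) and completes Step~2.

\medskip
Let $\Gamma$ be the graph on $[n]$ in which $i\ne j$ are adjacent if some short rigid word $\xv\in C$ is nonzero at both. By Step~2, $\rho(i,j):=\rho_\xv(i,j)$ depends only on the oriented edge. Call a cycle of $\Gamma$ \emph{bad} if the product of $\rho$ around it is not $1$. If no cycle is bad, then there is $g\in U^n$ with $\rho(i,j)=g_i/g_j$ on all edges. This $g$ maps every short rigid word of $C$ into $C'$, so $gC\subseteq C'$. The next step therefore finishes the proof.

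\medskip\noindent\emph{Step 3: no cycle is bad.}
A shortest bad cycle has no chord. Suppose that it has four distinct consecutive vertices $i,j,k,m$. Short rigid words that give the edges $ij$ and $jk$ vanish at $m$, since $j$ and $m$ are not adjacent. Then $ik$ is a chord by Lemma~\ref{lem:link}. Hence the cycle is a triangle $ijk$.

Let $\xv,\yv,\zv$ be any short rigid words giving the edges $ij,jk,ki$, with supports $X,Y,Z$. If $X\cup Y\ne[n]$, then Lemma~\ref{lem:link} shows that all three edges come from words of $C(X\cup Y)$, and the triangle is not bad by (\ref{eq:IH}). So any two of $X,Y,Z$ cover $[n]$. Also $X\cap Y\cap Z=\emptyset$, because a common element $m$ would give $\rho(i,j)=\rho(i,m)/\rho(j,m)$, with $\rho(m,m):=1$, and likewise on the other two edges. Thus $[n]$ is partitioned into three \emph{parts} $I\ni i$, $J\ni j$, $K\ni k$ with
\[X=I\cup J,\qquad Y=J\cup K,\qquad Z=K\cup I.\]
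By Step~2, we can rescale $C'$ so that $\xv,\yv\in C'$. Then $h\zv\in C'$, where $h$ is a constant $u\neq1$ on $I$ and is $1$ elsewhere. From (\ref{eq:IH}) and (R2),
\begin{equation}\label{eq:XYZ}
C'(X)=C(X),\qquad C'(Y)=C(Y),\qquad C'(Z)=hC(Z).
\end{equation}

Every triple in $I\times J\times K$ is now a bad triangle. Hence a short rigid word of $C$ whose support meets two parts can replace one of $\xv,\yv,\zv$ above, and its support is exactly the union of these two parts. By (R2), the same holds in $C'$. Lemma~\ref{lem:generate} then gives:
\begin{equation}\label{eq:part}
\text{if $\wv\in C'$ vanishes somewhere in a part $L$, then $\wv|_L\in C'$.}
\end{equation}

Put $\cv:=\xv+\yv+\zv$ and choose $g$ with $g\cv\in C'$. For each part $L$, some $\cv_L\in C'$ agrees with $\cv$ on $L$: take $\cv_I:=\xv+u^{-1}h\zv$, $\cv_J:=\xv+\yv$ and $\cv_K:=\yv+h\zv$. For $\ell\in L$, applying (\ref{eq:part}) to $g\cv-g_\ell\cv_L$ gives $((g-g_\ell)\cv)|_L\in C'$. Subtracting this word from $g\cv$ makes $g$ constant on $L$. We may therefore assume that $g$ has constant values $\alpha,1,\gamma$ on $I,J,K$. Then $\vv:=g\cv-\xv-\yv$ lies in $C'(Z)$, and
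\[\vv|_I=\big((\alpha-1)\xv+\alpha\zv\big)|_I,\qquad \vv|_K=\big((\gamma-1)\yv+\gamma\zv\big)|_K.\]

Any $\wv\in C(Z)\cap C'$ satisfies $(u-1)\wv|_I=h\wv-\wv\in C'$ by (\ref{eq:XYZ}), so $\wv|_I,\wv|_K\in C'$. We apply this in three cases.
\begin{itemize}
\item If $\gamma\ne1$, then $\wv:=(\gamma-1)^{-1}(\vv-\gamma h\zv)\in C'(Z)$ agrees with $\yv$ on $K$. So $\wv-\yv\in C'(X)\subseteq C$, which gives $\wv\in C$ and $\yv|_K\in C'$.
\item If $\alpha\ne1$, then $\wv:=(\alpha-1)^{-1}(\vv-\alpha u^{-1}h\zv)\in C'(Z)$ agrees with $\xv$ on $I$. So $\wv-\xv\in C'(Y)\subseteq C$, which gives $\wv\in C$ and $\xv|_I\in C'$.
\item If $\alpha=\gamma=1$, then $\zv=\vv\in C(Z)\cap C'$, which gives $(h\zv)|_I\in C'$.
\end{itemize}
Each conclusion contradicts (R1), because $\xv$, $\yv$ and $h\zv$ are rigid in $C'$.
\end{proof}

We return to finite rings. For tame $U$, Theorem~\ref{thm:local} provides a scaling in each local factor. These scalings must be assembled into one element of $U^n$, and for this the enumerator of single codewords is enough.

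\begin{prop}\label{prop:glue}
Let $U$ be tame and pairwise determined. If $C\sim_1C'$, and if $C_i$ and $C'_i$ are $U_i$-equivalent for every $i$, then $C$ and $C'$ are $U$-equivalent.
\end{prop}
\begin{proof}
We have $C'=\gamma C$ for some $\gamma\in\widetilde U^n$. Let $H$ consist of those $h\in\widetilde U^n$ such that, for every $i$, $\pi_i(h)$ is constant on each component of $[n]$ with respect to $C_i$. By (\ref{eq:split}), $H$ stabilizes $C$, so it suffices to prove that $\gamma\in U^nH$. We show that $\psi(\gamma)=0$ for every character $\psi:\widetilde U^n\to\mathbb Q/\ZZ$ that vanishes on $U^nH$. We may assume that the order of $\psi$ is a power of a prime $p$.

Let $G_i$ be the $p$-part of the character group of $U_i$, regarded through $\pi_i$ as a subgroup of the character group $\widehat U$ of $U$. It is a cyclic $p$-group. Write $\psi(h)=\sum_{i,\ell}\psi_{i\ell}(\pi_i(h_\ell))$ with $\psi_{i\ell}\in G_i$. Form a bipartite graph whose vertices are the coordinates $\ell$ and the pairs $(i,W)$, where $W$ is a component with respect to $C_i$. For $\ell\in W$, join $\ell$ to $(i,W)$ by an edge labelled $\psi_{i\ell}$. The vanishing of $\psi$ on $U^nH$ says exactly that the labels at each vertex sum to zero in $\widehat U$.

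We use induction on the number of nonzero labels. Suppose that $\psi\ne0$, and let $Z$ be the group generated by a label of largest order. Call an edge \emph{full} if its label generates $Z$. If $Z\subseteq G_i$, then every $\psi_{i\ell}$ lies in $Z$, and it lies in $pZ$ unless its edge is full. Hence no vertex $(i,W)$ is on exactly one full edge.

The same holds for a vertex $\ell$. Indeed, $U$ is the intersection over all $i<j$ of the groups of elements of $\widetilde U$ that agree with an element of $U$ in the factors $i$ and $j$. So the annihilator of $U$ is the sum of their annihilators. Taking $p$-parts, we obtain
\[\psi_{i\ell}=\sum_{j\ne i}\eta_{ij}\qquad\text{with}\qquad\eta_{ij}=-\eta_{ji}\in G_i\cap G_j.\]
Let $I:=\{i:Z\subseteq G_i\}$. For $i\in I$ and $j\notin I$, the subgroup $G_i\cap G_j$ of $G_i$ does not contain $Z$, so it lies in $pZ$. Therefore $\sum_{i\in I}\psi_{i\ell}=\sum_{i\in I,\,j\notin I}\eta_{ij}\in pZ$, and $\ell$ cannot be on exactly one full edge.

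It follows that there is a cycle $\ell_1,(i_1,W_1),\ell_2,\dots,\ell_k,(i_k,W_k),\ell_{k+1}=\ell_1$ of full edges. Let $\chi$ be the label of its first edge. Let $\psi'$ be the character with labels $\chi,-\chi,\chi,-\chi,\dots$ along the cycle and $0$ elsewhere. It vanishes on $U^nH$, and $\psi-\psi'$ has fewer nonzero labels than $\psi$. It remains to show that $\psi'(\gamma)=0$.

By Lemma~\ref{lem:link}, there are rigid words $\zv_a\in C_{i_a}(W_a)$ that are nonzero at $\ell_a$ and $\ell_{a+1}$. Put $\zv:=\zv_1+\dots+\zv_k\in C$. Since $C\sim_1\gamma C$, some $g\in U^n$ satisfies $\gamma^{-1}g\zv\in C$. The pairs $(i_a,W_a)$ are distinct, so projecting to $R_{i_a}$ and restricting to $W_a$ gives $\pi_{i_a}(\gamma^{-1}g)\zv_a\in C_{i_a}$. By rigidity, $\pi_{i_a}(\gamma^{-1}g)$ has the same value at $\ell_a$ and $\ell_{a+1}$. Hence $\psi'(\gamma)=\psi'(g)=0$.
\end{proof}

Our two constructions use a global obstruction, a trace or an alternating product, which no small set of codewords detects. This idea is in the spirit of the graphs of Cai, F\"urer and Immerman \cite{CFI}. The first construction also uses a standard fact about spaces of operators (see \cite{Azoff} for this subject): on a proper subspace, every matrix agrees with a matrix of trace zero.

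\begin{prop}\label{prop:wild}
If $U$ is not tame, then $\kappa(R,U)=\infty$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:quotient}, we may assume that $R$ is local with maximal ideal $\mm$ and that $U\cap(1+\mm)\ne\{1\}$. Let $\mathfrak a$ be the ideal generated by all $u-1$ with $u\in U\cap(1+\mm)$. Factoring out an ideal that is maximal among those properly contained in $\mathfrak a$, we may assume that $\mathfrak a$ is a minimal ideal. Then there is a nonzero $\sigma\in\mm$ with
\[\sigma\mm=0,\qquad 1+\sigma\in U,\qquad U\cap(1+\mm)\subseteq1+\sigma R.\]
Let $\FF:=R/\mm$ have characteristic $p$, and denote reduction modulo $\mm$ by a bar. The product $\sigma y$ is well defined for $y\in\FF$. In this proof, vectors are columns.

Fix $\lambda$ and put $d:=\lambda+1$. Let $(\av_\ell,\bv_\ell)_{\ell\in[n]}$ list each pair $(\av,\bv)\in\FF^d\times\FF^d$ with $\av\ne\mathbf0$ and $\av^\top\bv=0$ exactly $p$ times. Let $\Am$ be the matrix with rows $\av_\ell^\top$ and let $\Bm$ be the matrix with columns $\bv_\ell$. Both have rank $d$, and $\Bm\Am=\mathbf0$. For $\vv\in\FF^n$, the matrix
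\[\Delta(\vv):=\Bm\,\diag(\vv)\Am=\sum_\ell v_\ell\bv_\ell\av_\ell^\top\]
has trace zero. Conversely, every matrix of trace zero equals $\Delta(\vv)$ for some $\vv\in\FF_p^n$. Indeed, such matrices are additively generated by $c\,\ev_i\ev_j^\top$ and $c(\ev_i+\ev_j)(\ev_i-\ev_j)^\top$, where $c\in\FF$, $i\neq j$, and the $\ev_i$ are the standard basis vectors.

Lift $\Am$ to a matrix $\widetilde\Am$ over $R$; it has a left inverse. For $\Tm\in\FF^{d\times d}$, define the code
\[K_\Tm:=\{\widetilde\Am\mv+\sigma\yv\;:\;\mv\in R^d,\ \yv\in\FF^n,\ \Bm\yv=\Tm\overline\mv\}.\]
If $\widetilde\Am\mv+\sigma\yv=\mathbf0$, then $\mv=\sigma\wv$ for some $\wv\in\FF^d$, so $\yv=-\Am\wv$ and $\Bm\yv=\mathbf0$. Thus a word $\widetilde\Am\mv+\sigma\yv$ determines both $\Bm\yv$ and $\overline\mv$; we call $\overline\mv$ its \emph{message}. Every message occurs in $K_\Tm$, so $K_\Tm$ determines $\Tm$. Moreover, the scaling $1+\sigma\vv:=(1+\sigma v_\ell)_\ell$ preserves messages and satisfies
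\begin{equation}\label{eq:shift}
(1+\sigma\vv)K_{\mathbf0}=K_{\Delta(\vv)}.
\end{equation}
It lies in $U^n$ if $\vv\in\FF_p^n$, because its entries are then powers of $1+\sigma$.

Fix $\Tm$ of trace $1$, and suppose that $gK_{\mathbf0}=K_\Tm$ with $g\in U^n$. Reducing modulo $\mm$ gives $\diag(\overline g)\Am=\Am\mathbf N$ for some matrix $\mathbf N$. Every nonzero row vector is then an eigenvector of $\mathbf N$, so $\mathbf N$ is scalar and $\overline g$ is constant. Dividing $g$ by $g_1$, we may assume that $g=1+\sigma\vv$ for some $\vv\in\FF^n$. Now (\ref{eq:shift}) gives $\Tm=\Delta(\vv)$, which has trace zero. Hence $K_{\mathbf0}$ and $K_\Tm$ are not $U$-equivalent.

The messages of any $\lambda$ codewords span a proper subspace $E$ of $\FF^d$. For each such $E$, choose $\av$ orthogonal to $E$ and $\bv$ with $\av^\top\bv=1$. The matrix $\Tm-\bv\av^\top$ agrees with $\Tm$ on $E$ and equals $\Delta(\vv)$ for some $\vv\in\FF_p^n$. By (\ref{eq:shift}), the element $1+\sigma\vv\in U^n$ maps the tuples in $K_{\mathbf0}^\lambda$ whose messages span $E$ bijectively onto the tuples in $K_\Tm^\lambda$ with this property. Letting $E$ vary proves that $K_{\mathbf0}\sim_\lambda K_\Tm$.
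\end{proof}

\begin{prop}\label{prop:pair}
If $U$ is tame but not pairwise determined, then $\kappa(R,U)=\infty$.
\end{prop}
\begin{proof}
Let $r\in\widetilde U\setminus U$ agree with an element of $U$ on each pair of factors. Choose a minimal set of factors on which $r$ agrees with no element of $U$. By Lemma~\ref{lem:quotient}, we may discard the other factors. Then $s\ge3$ and $r\notin U$. By minimality, for each $i$ the coset $rU$ contains an element $t_i$ that equals $1$ outside the $i$-th factor.

Fix $\lambda$. Let $\FF:=R_1/\mm_1$, and choose a nonzero $\sigma\in R_1$ with $\sigma\mm_1=0$. Let $\av_1,\dots,\av_n$ list each nonzero vector of $\FF^{\lambda+1}$ twice, so that $n$ is even. Define $C$ by
\begin{align*}
C_1&:=\{(\sigma\,\av_\ell^\top\mv)_{\ell\in[n]}:\mv\in\FF^{\lambda+1}\},\\
C_2&:=\{\cv\in R_2^n:c_1=c_2,\ c_3=c_4,\ \dots,\ c_{n-1}=c_n\},\\
C_i&:=\{\cv\in R_i^n:c_2=c_3,\ c_4=c_5,\ \dots,\ c_n=c_1\}\qquad(i\ge3).
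\end{align*}
Let $H$ be the stabilizer of $C$ in $\widetilde U^n$. It consists of those $h$ for which $\pi_1(h)$ is constant and $\pi_i(h)\in C_i$ for $i\ge2$. For the first factor, this follows from the eigenvector argument in the previous proof, since $U_1$ embeds in $\FF^\times$.

For $t\in\widetilde U$, let $e_\ell(t)\in\widetilde U^n$ have entry $t$ at $\ell$ and $1$ elsewhere. Put $C':=e_1(t_1)C$. The homomorphism $h\mapsto h_1h_2^{-1}h_3\cdots h_n^{-1}$ maps $H$ to $1$, maps $U^n$ into $U$, and maps $e_1(t_1)$ to $t_1\notin U$. So $e_1(t_1)\notin U^nH$, and $C,C'$ are not $U$-equivalent.

For each $\ell<n$, we have $e_\ell(t_i)e_{\ell+1}(t_i)\in H$ for $i=2$ or $i=3$. Since $t_1U=t_iU$, it follows that $e_\ell(t_1)e_{\ell+1}(t_1)\in U^nH$. Consequently, for \emph{every} $\ell\in[n]$, the code $C'$ is $U$-equivalent to $f_\ell C$, where $f_\ell$ is $e_\ell(t_1)$ or its inverse.

Let $\Zm$ be a $\lambda$-tuple of words. If the words of $\pi_1(\Zm)$ all vanish at some coordinate $\ell$, then $f_\ell$ fixes $\Zm$, so $N_{C'}(\Zm)=N_{f_\ell C}(\Zm)=N_C(\Zm)$. Otherwise $N_C(\Zm)=N_{C'}(\Zm)=0$, because any $\lambda$ words of $C_1$ have a common zero coordinate. Hence $C\sim_\lambda C'$.
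\end{proof}

Together, these results give the main theorem.

\begin{theorem}\label{thm:main}
Let $R$ be a finite commutative ring with local factors $R_1,\dots,R_s$, and let $U\le R^\times$. If $U$ is tame and pairwise determined, then
\[\kappa(R,U)=\max_{1\le i\le s}\kappa(R_i,U_i)\le2,\]
and this value is $1$ if, in addition, $|U_i|\le2$ for all $i$. If $U$ is not tame or not pairwise determined, then $\kappa(R,U)=\infty$.
\end{theorem}
\begin{proof}
The last assertion follows from Propositions~\ref{prop:wild} and~\ref{prop:pair}. Suppose that $U$ is tame and pairwise determined, and put $\lambda:=\max_i\kappa(R_i,U_i)$. Each $U_i$ satisfies (\ref{eq:sep}), so Theorem~\ref{thm:local} gives the stated bounds on $\lambda$. Lemma~\ref{lem:quotient} gives $\kappa(R,U)\ge\lambda$. Conversely, let $C\sim_\lambda C'$. Applying (\ref{eq:orbits}) to tuples with entries in $R_i$ shows that $C_i\sim_\lambda C'_i$, so these codes are $U_i$-equivalent. Proposition~\ref{prop:glue} now shows that $C$ and $C'$ are $U$-equivalent.
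\end{proof}

\section{Special cases and applications}\label{sec:special}

This section evaluates $\kappa(R,U)$ for the rings and groups that are most common in coding theory.

\subsection{Finite fields}

Every subgroup of $\FF_q^\times$ is tame and pairwise determined, so $\kappa(\FF_q,U)\le2$. The exact value is decided by the codes
\[E_a:=\{(x,\,y,\,x-y,\,ax+y):x,y\in\FF_q\},\qquad a\in\FF_q^\times.\]
The proof adapts the cycle argument used for unique representability of matroids; see \cite{BrLu}.

\begin{prop}\label{prop:field}
Let $U\le\FF_q^\times$. Then $\kappa(\FF_q,U)=1$ if and only if the codes $E_a$ have distinct enumerators $\sse^{(1)}$. This holds whenever $q\ge|U|^3$.
\end{prop}
\begin{proof}
If $gE_a=E_b$, then the first three coordinates force $g_1=g_2=g_3$, and the fourth then forces $a=b$. So the condition is necessary.

Conversely, let $C\sim_1C'$ be codes that are not $U$-equivalent. Their words have the same supports, so after a common reordering they have generator matrices $(\mathbf I\mid\mathbf M)$ and $(\mathbf I\mid\mathbf M')$. Applying $\sim_1$ to the rows gives $M'_{ij}\in UM_{ij}$. Consider the bipartite graph of nonzero entries of $\mathbf M$. Since the codes are inequivalent, the ratios $M'_{ij}/M_{ij}$ have a nontrivial alternating product around some cycle. A shortest such cycle has no chord; let it have $r\ge2$ rows and $r$ columns.

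The relation $\sim_1$ is preserved by multiplying both codes by the same element of $(\FF_q^\times)^n$, and by shortening. It is also preserved by puncturing at $\ell$, which sets all $x_{\omega,\ell}$ to $1$ in (\ref{eq:sse}) and divides by $|C(\{\ell\})|=|C'(\{\ell\})|$. Shorten at the rows outside the cycle and puncture at the columns outside it. Rescale $C'$ so that the two matrices agree on all but one edge of the cycle, and then normalize these common entries. The words of $C$ become
\[(m_1,\dots,m_r,\ m_1-m_2,\dots,m_{r-1}-m_r,\ am_1+m_r),\]
and those of $C'$ have the same form with some $b\ne a$ in place of $a$. Shortening at the entries $m_i-m_{i+1}$ for $i\ge2$ and puncturing at $m_3,\dots,m_r$ gives $E_a\sim_1E_b$.

Finally, if $E_a\sim_1E_b$ with $a\ne b$, then $E_a$ is covered by the codes $gE_b$ with $g\in U^4$ and $g_1=1$. Each contains at most one of the $q+1$ one-dimensional subspaces of $E_a$. Hence $q+1\le|U|^3$.
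\end{proof}

\subsection{The full unit group}

The case $U=R^\times$ answers our question for the enumerator of \cite{Tang}.

\begin{cor}\label{cor:full}
For every finite commutative ring $R$,
\[\kappa(R,R^\times)=\begin{cases}
1&\text{if every local factor of $R$ is $\FF_2$ or $\FF_3$};\\
2&\text{if $R$ is any other product of fields};\\
\infty&\text{if $R$ has a nonzero nilpotent element}.
\end{cases}\]
\end{cor}
\begin{proof}
The group $U=R^\times$ equals $\widetilde U$, so it is pairwise determined. It is tame exactly when every $\mm_i$ is zero. For $q\ge4$, the $q-2$ codes $E_a$ with $a\ne-1$ are MDS, so they have the same number of words with each support. Hence $\kappa(\FF_q,\FF_q^\times)=2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{ex}
Let $R=\ZZ_4$, and group six coordinates into three consecutive pairs. Let $B$ be the binary $[6,4]$ code of words whose three pairs have the same parity, and put
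\[C:=\langle111100,\ 001111\rangle+2B,\qquad C':=\langle111102,\ 001111\rangle+2B.\]
Each code consists of $2B$ and three other cosets of $2B$, one for each pair. In the coset belonging to a pair, the entries outside that pair are units, and each of $00,02,20,22$ occurs four times on the pair. Thus $\sse_C=\sse_{C'}$. However, $C'$ is self-dual, whereas the two displayed generators of $C$ have inner product $2$. So the symmetrized support enumerator of a code over $\ZZ_4$ does not even determine whether the code is self-dual.
\end{ex}

\subsection{Groups of signs}

For $R=\ZZ_m$ and $U=\{\pm1\}$, the enumerator $\sse^{(1)}_C$ records the Lee weight of every entry of every codeword.

\begin{cor}\label{cor:signs}
For every finite commutative ring $R$,
\[\kappa(R,\{\pm1\})=\begin{cases}1&\text{if $4$ does not divide the characteristic of $R$};\\ \infty&\text{otherwise}.\end{cases}\]
\end{cor}
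\begin{proof}
The group $U_i$ is trivial if $R_i$ has characteristic $2$, and has order $2$ otherwise. So $U$ is tame exactly when no $R_i$ has characteristic divisible by $4$. It is always pairwise determined: on the factors where $1\ne-1$, signs that agree in pairs are all equal. The result follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{ex}
Let $R=\ZZ_{105}\cong\FF_3\times\FF_5\times\FF_7$. The group $U=\{1,29,34,41\}$ consists of the triples of signs with product $1$. It is tame. The element $-1$ agrees with a member of $U$ on each pair of factors but does not lie in $U$, so $\kappa(R,U)=\infty$. In contrast, Theorem~\ref{thm:main} gives the value $1$ both for the subgroup $\{1,29\}$ and for the group of all eight square roots of $1$. Corollary~\ref{cor:full} gives the value $2$ for $R^\times$.
\end{ex}

\section{Generalization to lattices}\label{sec:lattices}

Theorem~\ref{thm:local} does not require a finite ring, and this allows us to apply it to full-rank lattices $L,L'\subseteq\RR^n$. Call them \emph{diagonally isospectral} if, for every diagonal matrix $\mathbf D$ with positive entries, $\mathbf DL$ and $\mathbf DL'$ have the same number of vectors of each length. Equivalently, these lattices have the same theta series, or the flat tori $\RR^n/\mathbf DL$ and $\RR^n/\mathbf DL'$ have the same Laplace spectrum; see \cite{NRR}. The trivial examples are $L'=gL$ with $g\in\{\pm1\}^n$.

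\begin{theorem}\label{thm:lattice}
Let $L,L'\subseteq\RR^n$ be diagonally isospectral full-rank lattices.
\begin{itemize}
\item[\rm(a)] There is $g\in\{\pm1\}^n$ such that the index of $gL\cap L'$ in each of $gL$ and $L'$ is a power of $2$.
\item[\rm(b)] If both lattices lie between $m\ZZ^n$ and $\ZZ^n$, where $m\geq2$ and $4\nmid m$, then $L'=gL$ for some $g\in\{\pm1\}^n$.
\end{itemize}
\end{theorem}
\begin{proof}
The coordinates of all vectors of $L$ and $L'$ generate a countable field. Choose $\mathbf D$ so that the squares of its diagonal entries are linearly independent over this field. For $\xv,\yv\in L\cup L'$, the vectors $\mathbf D\xv$ and $\mathbf D\yv$ then have the same length exactly when $\xv$ and $\yv$ lie in the same orbit of $\{\pm1\}^n$. Hence $|L\cap O|=|L'\cap O|$ for every orbit $O$.

Let $\Lambda$ and $\Lambda'$ be the $\ZZ[\frac12]$-modules generated by $L$ and $L'$. For each orbit $O$ and all sufficiently large $e$,
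\[|\Lambda\cap O|=|L\cap2^eO|=|L'\cap2^eO|=|\Lambda'\cap O|.\]
Theorem~\ref{thm:local}, with $R=\ZZ[\frac12]$, $M=\RR$ and $U=\{\pm1\}$, gives $\Lambda'=g\Lambda$ for some $g$. Since lattices are finitely generated, $2^egL\subseteq L'$ and $2^eL'\subseteq gL$ for some $e$. This proves (a).

In (b), we have $N_L(\zv)=N_{L'}(\zv)$ for all $\zv\in\ZZ^n$. As in Lemma~\ref{lem:quotient}, the codes $L/m\ZZ^n$ and $L'/m\ZZ^n$ therefore satisfy $\sim_1$, and Corollary~\ref{cor:signs} applies.
\end{proof}

The lattices of Conway and Sloane show that the conclusion of (a) cannot be strengthened to $L'=gL$.

\begin{ex}
Let $L^+$ and $L^-$ be generated by the rows of
\[\begin{pmatrix}\pm3&-1&-1&-1\\1&\pm3&1&-1\\1&-1&\pm3&1\\1&1&-1&\pm3\end{pmatrix},\]
with all upper signs and all lower signs, respectively. These lattices are diagonally isospectral \cite{CoSl}, and $\mathbf DL^+$ and $\mathbf DL^-$ are not isometric when the diagonal entries of $\mathbf D$ are distinct \cite{CeHe}. So no sign change maps $L^+$ to $L^-$. The rows are orthogonal of squared length $12$, so both lattices contain $12\ZZ^4$; the modulus is divisible by $4$, as (b) requires. The two matrices agree modulo $3$. Hence $L^+$ and $L^-$ generate the same $\ZZ[\frac12]$-module, and (a) holds with $g=(1,1,1,1)$.
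\end{ex}

\begin{thebibliography}{99}

\bibitem{Azoff} E.~A. Azoff, On finite rank operators and preannihilators, \emph{Mem. Amer. Math. Soc.} 64 (1986), no.~357.

\bibitem{BaPi} K.~A. Baker and A.~F. Pixley, Polynomial interpolation and the Chinese remainder theorem for algebraic systems, \emph{Math. Z.} 143 (1975), 165--174.

\bibitem{BaGl} A. Barra and H. Gluesing-Luerssen, MacWilliams extension theorems and the local-global property for codes over rings, arXiv:1307.7159.

\bibitem{BrLu} T.~H. Brylawski and D. Lucas, Uniquely representable combinatorial geometries, in \emph{Teorie Combinatorie (Rome, 1973)}, Vol.~I, Accademia Nazionale dei Lincei, 1976, 83--104.

\bibitem{CFI} J.-Y. Cai, M. F\"urer and N. Immerman, An optimal lower bound on the number of variables for graph identification, \emph{Combinatorica} 12 (1992), 389--410.

\bibitem{CeHe} J.~M. Cervi\~no and G. Hein, The Conway--Sloane tetralattice pairs are non-isometric, \emph{Adv. Math.} 228 (2011), 153--166.

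\bibitem{CoSl} J.~H. Conway and N.~J.~A. Sloane, Four-dimensional lattices with the same theta series, \emph{Int. Math. Res. Not.} (1992), no.~4, 93--96.

\bibitem{GRS} I.~M. Gelfand, G.~L. Rybnikov and D.~A. Stone, Projective orientations of matroids, \emph{Adv. Math.} 113 (1995), 118--150.

\bibitem{GoSa} E. Gorla and F. Salizzoni, Latroids and code invariants, arXiv:2503.03010.

\bibitem{Lenz} M. Lenz, Representations of weakly multiplicative arithmetic matroids are unique, \emph{Ann. Comb.} 23 (2019), 335--346.

\bibitem{NRR} E. Nilsson, J. Rowlett and F. Rydell, The isospectral problem for flat tori from three perspectives, \emph{Bull. Amer. Math. Soc.} 60 (2023), 39--83.

\bibitem{Siap} I. Siap, \emph{Generalized $r$-fold weight enumerators for linear codes and new linear codes with improved minimum distances}, Ph.D. thesis, The Ohio State University, 1999.

\bibitem{Tang} H.~C. Tang, A multiset approach to MacWilliams identities, arXiv:2509.20794.

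\bibitem{Wenzel} W. Wenzel, Projective equivalence of matroids with coefficients, \emph{J. Combin. Theory Ser. A} 57 (1991), 15--45.

\bibitem{Whitney} H. Whitney, On the abstract properties of linear dependence, \emph{Amer. J. Math.} 57 (1935), 509--533.

\bibitem{Wood} J.~A. Wood, Duality for modules over finite rings and applications to coding theory, \emph{Amer. J. Math.} 121 (1999), 555--575.

\end{thebibliography}

\end{document}
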